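# MONOTONE DIVERGENCES FOR ORDERED AND CIRCULAR CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Taylor terms of a smooth multinomial divergence that is monotone under all Markov kernels are polynomials in the moments of the likelihood ratio. For smooth divergences defined for every number of classes, we determine how much of this survives when the kernels must respect an ordering of the classes. Under stochastically monotone kernels it holds at every order. Under kernels with monotone likelihood ratio it holds only through order two, and the term of order $k\ge2$ ranges over a space of dimension exactly $2^{k-2}$. Under rotations, joins and splits of neighbouring classes on a circle it holds through order seven, and exactly one new term appears at order eight. In the last two settings, every admissible series with positive quadratic term is attained by a regular divergence.

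*Key words and phrases:* Circular data, divergence, Fisher metric, monotone likelihood ratio, ordinal data, stochastic order.

## 1. Introduction

Populations are often compared after their members have been sorted into classes, and an index of discrepancy should not grow when classes are pooled. Čencov (1972) showed that a smooth divergence which no Markov kernel can increase has a multiple of the Fisher metric as its quadratic term. Corcuera and Giummolè (1998) found the next two terms. For class probabilities $p$ and $q$, put

$$s_i=q_i/p_i-1,\qquad \mu_k=\sum_i p_is_i^k .$$

Their Theorem 3.3 reads

$$D(p,q)=D_0+D_1\mu_2+D_2\mu_3+D_3\mu_4+D_4\mu_2^2+o(|s|^4).\tag{1.1}$$

The classification of invariant tensors by Schwachhöfer et al. (2017) implies that the terms of every order are polynomials in the $\mu_k$ with constant coefficients. We call such terms *classical*.

The case for monotonicity does not always extend to every kernel. With age groups or compass sectors, for example, one pools only neighbouring classes. We determine how far (1.1) and its higher order versions hold under hypotheses of this kind. For multinomial divergences defined for every number of classes and smooth near the diagonal, the answers are as follows.

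| Monotonicity is required under | The terms are classical | First new terms |
|---|---|---|
| stochastically monotone kernels | at every order | none |
| joins and splits of neighbours, and rotations | through order 7 | one at order 8 |
| kernels with monotone likelihood ratio, or only joins and splits of neighbours | through order 2 | one at order 3, two at order 4 |

Section 3 gives the restrictions on the Taylor terms. Section 4 constructs divergences, defined for arbitrary distributions on the line or the circle, which show that the restrictions are sharp.

The earlier classifications rest on invariance under Markov embeddings, which include all permutations of the classes. Invariance that respects the order is much weaker. Bauer et al. (2016) characterize the Fisher metric by diffeomorphism invariance on closed manifolds of dimension at least two, but they exhibit infinitely many other invariant metrics on the circle. Our proofs therefore use the monotonicity inequality itself. A different restriction, to binary alphabets, is studied by Jiao et al. (2014). We know of no earlier classification for the kernels in the table.

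## 2. Basic definitions and an inequality

We identify $m$ ordered classes with $\{1,\dots,m\}\subset\mathbb R$, and write $S_{m-1}$ for the simplex of strictly positive probability vectors. The image of $P$ under a kernel $K$ is $KP$.

DEFINITION 2.1. A Markov kernel $K$ between Borel subsets of $\mathbb R$ is *stochastically monotone* if $K(x,(y,\infty))$ is nondecreasing in $x$ for every $y$. It has *monotone likelihood ratio* (MLR) if, for $x<x'$,

$$K(x,dy)K(x',dy')\le K(x,dy')K(x',dy)\quad\text{on }\{y\ge y'\}.\tag{2.1}$$

On $\{y=y'\}$, (2.1) is automatically an equality. For matrices, (2.1) is total positivity of order two (Karlin (1968)). Every MLR kernel is stochastically monotone. By the quantile coupling, the stochastically monotone matrices are exactly the mixtures of nondecreasing maps.

A *join* pools two consecutive classes. A *split* divides one class into two consecutive classes, in fixed positive proportions. Both have MLR.

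DEFINITION 2.2. A *multinomial divergence* is a family $D$ of real functions on $S_{m-1}\times S_{m-1}$, $m\ge1$. It is *smooth* if each function is $C^\infty$ near the diagonal. It is *monotone* under a set of stochastic matrices if $D(Kp,Kq)\le D(p,q)$ for every $K$ in the set that has no zero column. It is *ordinal* if it is monotone under joins and splits. It is *circular* if it is ordinal and invariant under cyclic shifts of the classes.

For smooth $D$, we write $F_k(p,s)$ for the Taylor term of degree $k$ in $s$, with $p$ fixed. It is defined when $\sum p_is_i=0$. We extend it to all $s\in\mathbb R^m$ by making it invariant under addition of constants.

DEFINITION 2.3. A divergence between Borel probability measures on $\mathbb R$ is *regular* if $D(P_n,Q_n)\to D(P,Q)$ along every refining sequence of finite partitions into intervals that generates the Borel sets. Here $P_n,Q_n$ are the grouped distributions, with the classes in their natural order. On the circle, arcs replace intervals.

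This is the ordered version of the regularity condition of Corcuera and Giummolè (1998). We now introduce the functionals that take the place of moments.

DEFINITION 2.4. Let $X_{(1)}\le\dots\le X_{(r)}$ be the order statistics of an independent sample from $P$. For a function $\phi$ of $r$ variables, put

$$I_\phi(P,s)=E\,\phi\big(s(X_{(1)}),\dots,s(X_{(r)})\big).$$

We say that $\phi$ satisfies the *Neumann condition* if

$$\frac{\partial\phi}{\partial z_i}=\frac{\partial\phi}{\partial z_{i+1}}\quad\text{whenever }z_i=z_{i+1},\qquad 1\le i<r.\tag{2.2}$$

Let $\mathcal N_k$ be the space of homogeneous polynomials of degree $k$ in $k$ variables that satisfy (2.2) and are unchanged when the same constant is added to every variable.

Imposed on all pairs of variables, (2.2) would be the first quasi-invariance condition of Chalykh and Veselov (1990). Here it concerns neighbours only.

PROPOSITION 2.1. *Fix $r$. A polynomial $\phi$ in $r$ variables is determined by the values of $I_\phi$ on finitely many ordered classes. The functional $I_\phi$ is invariant under addition of constants, cyclic shifts or permutations if and only if $\phi$ has the corresponding invariance. In the last case, $I_\phi$ is a polynomial in the moments of $s$.*

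PROOF. For $m=r$, $I_\phi(p,s)$ is the restriction to the simplex of a unique homogeneous polynomial of degree $r$ in $p$. The coefficient of $p_1\cdots p_r$ is $r!\,\phi(s)$. This proves the first assertion and the necessity of each invariance.

Sufficiency is clear for constants. A cyclic shift of the classes shifts the ordered sample cyclically. If $\phi$ is symmetric, the sample need not be ordered, and independence expresses $I_\phi$ through moments. □

PROPOSITION 2.2. *Let $\phi\in C^2(\mathbb R^r)$ satisfy (2.2), and let its Hessian have operator norm at most $M$ on $H^r$, where $H$ is a closed interval. Let $s\in L^2(P)$ take values in $H$, and let $K$ have MLR. For $(X,Y)$ with law $P(dx)K(x,dy)$, put*

$$s'(Y)=E[s(X)\mid Y],\qquad \delta^2=E\big(s(X)-s'(Y)\big)^2 .$$

*Then*

$$|I_\phi(P,s)-I_\phi(KP,s')|\le 2r^2M\delta^2.\tag{2.3}$$

PROOF. Take $r$ independent copies $(X_i,Y_i)$, and put $a_i=s(X_i)$ and $b_i=s'(Y_i)$. Let $a^Y,b^Y$ list these values in the order of the $Y_i$, with ties broken by index. Let $a^X$ list the $a_i$ in the order of the $X_i$. We must compare $E\phi(a^X)$ with $E\phi(b^Y)$.

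Given all the $Y_i$, the vector $a^Y-b^Y$ has mean zero. Taylor's formula at $b^Y$ gives

$$|E\phi(a^Y)-E\phi(b^Y)|\le rM\delta^2/2 .$$

Now sort $a^Y$ into $a^X$ by exchanging neighbours whose $X$ values are strictly out of order. Each pair is exchanged at most once, and an exchanged pair can be labelled so that the event

$$B_{ij}=\{X_i<X_j,\ Y_i\ge Y_j\}$$

occurs. An exchange alters $\phi$ by at most $M(a_i-a_j)^2/2$. To see this, expand at the point where both entries equal $(a_i+a_j)/2$. The linear term vanishes by (2.2).

As in the theory of likelihood ratio dependence (Lehmann (1966)), we compare discordant pairs with concordant ones. By (2.1),

$$E[(a_i-b_j)^2;B_{ij}]\le\int (s(x)-s'(y'))^2K(x,dy')K(x',dy)P(dx)P(dx')=\delta^2 .$$

Since $E(b_j-a_j)^2=\delta^2$, we get $E[(a_i-a_j)^2;B_{ij}]\le4\delta^2$. Summing over ordered pairs,

$$|E\phi(a^X)-E\phi(a^Y)|\le2r(r-1)M\delta^2,$$

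and (2.3) follows. □

## 3. The multinomial case

### 3.1 *Ordered classes*

To a pair $(p,s)$ we attach the step function on $[0,1]$ that takes the values $s_1,\dots,s_m$ on consecutive intervals of lengths $p_1,\dots,p_m$. We denote it by $s$ as well, and identify functions that agree almost everywhere. The value $I_\phi(p,s)$ depends only on this function, and we write it $I_\phi(s)$.

A *form* of degree $k$ on step functions is a map $F(s)=T(s,\dots,s)$, with $T$ symmetric and $k$-linear. Let $\mathcal V_k$ be the space of such forms that are invariant under addition of constants and satisfy

$$T(h,f_2,\dots,f_k)=0\tag{3.1}$$

whenever $h$ has integral zero and vanishes outside an interval $J$ on which $f_2,\dots,f_k$ are constant. By polarization, it suffices to check (3.1) with $f_2=\dots=f_k$.

For $k=2$, the analogous property is a step in the proof of Bauer et al. (2016). They obtain it from divergence-free vector fields in dimension at least two. We shall obtain it from monotonicity.

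PROPOSITION 3.1. *For $k\ge2$, the map $\phi\mapsto I_\phi$ is an isomorphism from $\mathcal N_k$ onto $\mathcal V_k$. Both spaces have dimension $2^{k-2}$.*

PROOF. Let $\phi$ be a homogeneous polynomial of degree $k$, in any number of variables, that satisfies (2.2). Take $h$ and $J$ as above, and $s$ constant on $J$. Proposition 2.2, applied to the kernel that pools $J$, gives

$$I_\phi(s+\varepsilon h)-I_\phi(s)=O(\varepsilon^2).$$

Thus $I_\phi$ satisfies (3.1). By Proposition 2.1, $\mathcal N_k$ is mapped injectively into $\mathcal V_k$.

A form in $\mathcal V_k$ is determined by

$$\tau(t_1,\dots,t_k)=T(1_{[0,t_1]},\dots,1_{[0,t_k]}),\qquad 0=t_0\le t_1\le\dots\le t_k\le t_{k+1}=1 .$$

If $t_i=\lambda t_{i-1}+(1-\lambda)t_{i+1}$, apply (3.1) to

$$h=1_{[0,t_i]}-\lambda1_{[0,t_{i-1}]}-(1-\lambda)1_{[0,t_{i+1}]}.$$

This shows that $\tau$ is affine in $t_i$ on the closed interval $[t_{i-1},t_{i+1}]$. Where all the inequalities are strict, $\tau$ is therefore locally a polynomial of degree at most one in each variable. By connectedness, it is a single such polynomial $\pi$.

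The equality $\tau=\pi$ extends to the boundary by induction on the number of zero gaps $t_{i+1}-t_i$. If there is a zero gap, some $t_i$ with $1\le i\le k$ lies between a zero gap and a positive one. Both functions are affine in this variable on $[t_{i-1},t_{i+1}]$, and they agree in the interior of that interval by induction.

Finally, $\tau$ vanishes when $t_1=0$. By invariance under constants, it also vanishes when $t_k=1$. Hence

$$\tau=t_1(1-t_k)\,\rho(t_2,\dots,t_{k-1}),\tag{3.2}$$

where $\rho$ has degree at most one in each variable. The polynomials (3.2) form a space of dimension $2^{k-2}$. It remains to obtain each of them from $\mathcal N_k$.

Let $e_n\in\mathbb R^k$ consist of $n$ ones followed by zeros. Then $e_0=0$, and $e_1,\dots,e_k$ is a basis. Given $1=a_1<\dots<a_j\le k$, define a symmetric $k$-linear map by

$$\Phi(e_{n_1},\dots,e_{n_k})=\prod_{l=1}^j(n_{a_l}-l+1),\qquad 1\le n_1\le\dots\le n_k\le k.\tag{3.3}$$

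The formula also holds when $n_1=0$. Put $\phi(z)=\Phi(z,\dots,z)$.

The hyperplane $z_n=z_{n+1}$ is spanned by the $e_{n'}$ with $n'\ne n$, and $2e_n-e_{n-1}-e_{n+1}$ is normal to it. Into a nondecreasing list of indices different from $n$, each of $n-1,n,n+1$ can be inserted at the same position. Since (3.3) is affine in that entry, the second difference vanishes. This proves (2.2).

Let $N(t)$ count the points in $[0,t]$ of a uniform sample $U_1,\dots,U_k$. The function $\tau$ attached to $I_\phi$ is

$$E\,\Phi(e_{N(t_1)},\dots,e_{N(t_k)})=E\prod_{l=1}^j\big(N(t_{a_l})-l+1\big)=\frac{k!}{(k-j)!}\prod_{l=1}^jt_{a_l}.$$

Indeed, the middle product counts the choices of distinct $i_1,\dots,i_j$ with $U_{i_l}\le t_{a_l}$.

Linear combinations of these $\phi$ give every polynomial (3.2). For such a combination, $\tau$ vanishes at $t_k=1$, so $I_\phi$ is invariant under constants. By Proposition 2.1, $\phi\in\mathcal N_k$. □

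THEOREM 3.1. *Let $D$ be a smooth ordinal divergence. Then $F_0$ is a constant $D_0$, $F_1=0$, and for every $k\ge2$ there is a unique $\phi_k\in\mathcal N_k$, independent of $m$ and $p$, such that $F_k=I_{\phi_k}$. In particular, $F_2=D_1\mu_2$ with $D_1\ge0$.*

PROOF. A split can be undone by a join, so splits preserve $D$. Two pairs with the same step function have a common refinement by splits. Thus $D$ is a function $D(s)$ of the step function alone. Any finite set of step functions is constant on the cells of one partition, so each $F_k$ is a form.

Joining all classes gives $D(s)\ge D(0)=D_0$. Hence $F_1=0$ and $F_2\ge0$.

Let $s$ have integral zero and be constant on $J$, and let $h$ be as in (3.1). Joining the classes inside $J$ sends $ts+\varepsilon h$ to $ts$. For small $t$, the function $\varepsilon\mapsto D(ts+\varepsilon h)$ therefore has a local minimum at zero, and

$$\frac{\partial}{\partial\varepsilon}D(ts+\varepsilon h)\Big|_{\varepsilon=0}=0 .$$

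The coefficient of $t^{k-1}$ is $kT(h,s,\dots,s)$, where $T$ is the polarization of $F_k$. So $F_k\in\mathcal V_k$, and Proposition 3.1 applies. The space $\mathcal V_2$ is spanned by $\mu_2$. □

COROLLARY 3.1. *A smooth ordinal divergence satisfies (1.1) with additional terms $E_1C_1+E_2C_2+E_3C_3$, where the $E_i$ are constants and*

$$C_1=\sum_{i<j}p_ip_j(s_j-s_i)^3,\qquad C_2=\sum_{i<j}p_ip_j(s_j-s_i)^3(s_i+s_j),$$

$$C_3=\sum_{i<j<l}p_ip_jp_l(s_j-s_i)^2(s_l-s_j)^2 .$$

PROOF. Each $C_i$ equals $I_\phi$, evaluated at the centred $s$, for a polynomial $\phi$ divisible by the squares of all differences of neighbouring variables. Such a polynomial satisfies (2.2). Hence $C_1\in\mathcal V_3$ and $C_2,C_3\in\mathcal V_4$. The classical terms also lie in these spaces, because symmetric polynomials satisfy (2.2).

For $p=(a,b)$ and $s=(-b,a)$,

$$\mu_3=ab(a-b),\quad C_1=ab,\quad \mu_4=ab(1-3ab),\quad\mu_2^2=a^2b^2,\quad C_2=ab(a-b).$$

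The form $C_3$ vanishes for two classes but not for three. So $\{\mu_3,C_1\}$ and $\{\mu_4,\mu_2^2,C_2,C_3\}$ are linearly independent. They are bases of $\mathcal V_3$ and $\mathcal V_4$. □

*Remark.* Let $A$ and $B$ be the symmetric tensors of the cubic forms $\mu_3$ and $C_1$ in $q-p$. In the affine coordinates of the simplex, the connection induced by $D$ has coefficients

$$-\partial_{p_l}\partial_{q_i}\partial_{q_j}D\big|_{q=p}=(2D_1+6D_2)A_{ijl}+6E_1B_{ijl}.$$

For $D_1>0$, this is one of the α-connections of Amari (1985) exactly when $E_1=0$.

### 3.2 *Stochastically monotone kernels*

Enlarging the MLR kernels to the stochastically monotone ones removes every new term.

THEOREM 3.2. *If a smooth multinomial divergence is monotone under stochastically monotone matrices, then all its Taylor terms are classical.*

We defer the proof to the Appendix.

COROLLARY 3.2. *All Taylor terms of a smooth, jointly convex, ordinal divergence are classical.*

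PROOF. A nondecreasing map is a limit of products of joins and splits: pool its fibres, then split off small portions to fill the missing classes. A stochastically monotone matrix is therefore a limit of mixtures of such products. Joint convexity gives monotonicity under the mixtures. It also gives continuity on the open simplexes, so we may pass to the limit and apply Theorem 3.2. □

*Remark.* The hypothesis of Theorem 3.2 is strictly weaker than full monotonicity. If $\Delta$ is the Kolmogorov distance, then $\mu_2+\max(\Delta-\tfrac12,0)$ satisfies it, but is not invariant under permutations.

### 3.3 *Classes on a circle*

Put

$$\Omega=\sum_{i<j<l<n}p_ip_jp_lp_n\big[(s_i-s_j)(s_j-s_l)(s_l-s_n)(s_n-s_i)\big]^2 .$$

THEOREM 3.3. *If $D$ is a smooth circular divergence, then $F_k$ is classical for $k\le7$. In particular, (1.1) holds. The term $F_8$ is the sum of a classical term and a constant multiple of $\Omega$, and $\Omega$ is not classical.*

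PROOF. By Theorem 3.1 and Proposition 2.1, $F_k=I_{\phi_k}$ with $\phi_k\in\mathcal N_k$ cyclically invariant. Proposition 5.1 in the Appendix shows that such polynomials are symmetric for $k\le7$. For $k=8$, it shows that the symmetric ones have codimension at most one among them.

Now $24\,\Omega=I_\omega$, where

$$\omega=[(z_1-z_2)(z_2-z_3)(z_3-z_4)(z_4-z_1)]^2 .$$

This polynomial satisfies (2.2) and is invariant under constants and cyclic shifts. Thus $\Omega$ is a cyclically invariant element of $\mathcal V_8$. With four equiprobable classes, it is positive at $s=(1,-1,1,-1)$ and zero at $s=(1,1,-1,-1)$. It is therefore not classical, and it spans the remaining dimension. □

## 4. The general case

We now construct divergences with prescribed Taylor series. For $Q\ll P$, put $s=dQ/dP-1$ and $\chi^2(P,Q)=\int s^2dP$. Otherwise put $\chi^2(P,Q)=\infty$.

THEOREM 4.1. *Let $\phi_k\in\mathcal N_k$, $k\ge3$, be arbitrary, and let $0<\eta<1$. There is a divergence $D$ between Borel probability measures on $\mathbb R$ with the following properties:*

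1. *$(1-\eta)\chi^2\le D\le(1+\eta)\chi^2$;*
2. *$D$ is monotone under all MLR kernels;*
3. *$D$ is regular;*
4. *$D$ is $C^\infty$ on every $S_{m-1}\times S_{m-1}$, with $F_2=\mu_2$ and $F_k=I_{\phi_k}$ for all $k\ge3$.*

*If every $\phi_k$ is cyclically invariant, then $D$ is circular and defines a regular divergence on the circle.*

PROOF. We use cutoffs as in Borel's lemma. Choose a smooth compactly supported $\theta$ with $\theta(z)=z$ on $[-1,1]$, and put

$$\tilde\phi_k(z)=\varepsilon_k^k\,\phi_k\big(\theta(z_1/\varepsilon_k),\dots,\theta(z_k/\varepsilon_k)\big).$$

This function satisfies (2.2) and equals $\phi_k$ near the origin. For fixed $k$, its derivatives of order $j$ are uniformly $O(\varepsilon_k^{k-j})$. Choose $\varepsilon_k>0$ so small that:

- the supremum $M_k$ of the norm of its Hessian satisfies $2k^2M_k\le2^{-k}\eta$;
- for $m\le k$, all derivatives of order less than $k$ of $(p,s)\mapsto I_{\tilde\phi_k}(p,s)$ are bounded by $2^{-k}$ on $S_{m-1}\times\mathbb R^m$.

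The second requirement can be met because $I_{\tilde\phi_k}$ is a finite sum of monomials in $p$ times values of $\tilde\phi_k$. Define

$$D(P,Q)=\chi^2(P,Q)+\sum_{k\ge3}I_{\tilde\phi_k}(P,s)\tag{4.1}$$

if $\chi^2(P,Q)<\infty$, and $D(P,Q)=\infty$ otherwise.

Proposition 2.2 with a constant kernel gives $|I_{\tilde\phi_k}(P,s)|\le2^{-k}\eta\chi^2(P,Q)$. This proves convergence and property 1.

Let $K$ have MLR and let $\chi^2(P,Q)<\infty$. In Proposition 2.2 we then have $s'=dKQ/dKP-1$ and $\delta^2=\chi^2(P,Q)-\chi^2(KP,KQ)$. Summing (2.3) over $k$ yields

$$(1-\eta)\delta^2\le D(P,Q)-D(KP,KQ)\le(1+\eta)\delta^2.\tag{4.2}$$

This proves property 2, which is trivial when $\chi^2(P,Q)=\infty$.

Grouping into intervals is an MLR kernel, and $\chi^2(P_n,Q_n)\to\chi^2(P,Q)$ by the $L^2$ martingale convergence theorem. Property 3 follows from (4.2) when the limit is finite, and from property 1 when it is infinite.

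For fixed $m$, the series in (4.1) converges uniformly in $(p,s)$ together with its derivatives of each order. Termwise differentiation gives property 4.

Finally, cut the circle at any point and use (4.1). Moving the cut shifts each ordered sample cyclically. If the $\phi_k$ are cyclically invariant, so are the $\tilde\phi_k$, and $D$ does not depend on the cut. □

COROLLARY 4.1. *The limits two and seven in Theorems 3.1 and 3.3 cannot be raised, even for regular divergences that are monotone under all MLR kernels. In Corollary 3.1, every choice of constants with $D_1>0$ occurs.*

PROOF. Apply Proposition 3.1 and Theorem 4.1 to the desired terms, in particular to $C_1$ and to $\Omega$. Then rescale and add a constant. □

*Remark.* Through order eight, the expansion of a smooth circular divergence is unchanged when the orientation is reversed, since this is true of $\Omega$. This limit is also sharp. The polynomial $[(z_1-z_2)(z_2-z_3)(z_3-z_1)]^3$ gives a nonzero cyclically invariant element of $\mathcal V_9$ that changes sign under reversal.

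### 4.1 *A parametric example*

The new terms are visible in continuous models. In (4.1), take

$$\phi_3=\frac16\sum_{1\le i<j\le3}(z_j-z_i)^3$$

and $\phi_k=0$ for $k>3$, so that $F_3=C_1$. For $P=N(0,1)$ and $Q=N(t,1)$ we have $s(x)=e^{tx-t^2/2}-1$. As $t\to0$, $s(x)/t\to x$, and $|s(x)/t|\le(1+|x|)e^{|x|}$ for $|t|\le1$. Moreover, $|\theta(z)|\le C|z|$ for some $C$, and $\chi^2=e^{t^2}-1$. Dominated convergence gives

$$D(P,Q)=t^2+\tfrac12E|Z_1-Z_2|^3\,t^3+o(t^3)=t^2+\frac4{\sqrt\pi}\,t^3+o(t^3),$$

where $Z_1,Z_2$ are independent standard normal variables. A divergence that is monotone under all kernels is invariant under $x\mapsto-x$, and so is even in $t$.

### 4.2 *Concluding remarks*

Joins and splits of neighbouring classes already force the Fisher metric. The α-connections and the fourth order terms in (1.1) need something more. Rotation invariance, joint convexity, or monotonicity under stochastically monotone kernels is enough.

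The expansions in Section 3 are taken at a fixed multinomial distribution, and we claim no remainder bound that is uniform in the number of classes. Theorem 4.1 assumes a positive quadratic term. We have not determined which series occur when $D_1=0$.

## 5. Appendix

PROOF OF THEOREM 3.2. The divergence is ordinal, so Theorem 3.1 applies. Suppose that $F_k=I_\phi$ is the first term that is not classical. Let $\psi\neq0$ be $\phi$ minus its symmetrization. By Proposition 2.1 and invariance under constants, we can fix $p\in S_{k-1}$ and $s\in\mathbb R^k$ with

$$\sum p_is_i=0,\qquad I_\psi(p,s)\ne0 .$$

Suppose that a stochastically monotone matrix sends a centred pair $(\hat p,\hat s)$ to $(\hat p',\hat s')$, and that its output determines its input. The two pairs then have the same moments. Comparing $D(t\hat s')\le D(t\hat s)$ as $t\downarrow0$, all classical terms cancel, and

$$I_\psi(\hat p',\hat s')\le I_\psi(\hat p,\hat s).\tag{5.1}$$

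We first extend this inequality to finely interleaved classes, using the exponential products of Chen (1957). Let $b_1,\dots,b_k$ be the standard basis of $\mathbb R^k$, and work in the tensor algebra of $\mathbb R^k$ truncated above degree $k$. Let $\Psi$ be the linear functional that vanishes below degree $k$ and satisfies

$$\Psi(b_{i_1}\otimes\dots\otimes b_{i_k})=k!\,\psi(s_{i_1},\dots,s_{i_k}).$$

For a list $v=(v_1,\dots,v_L)$ of vectors in $\mathbb R^k$, put

$$G(v)=\Psi(e^{v_1}\cdots e^{v_L}).$$

If $v_l=\hat p_lb_{i_l}$ with $\hat p$ a probability vector, the multinomial formula shows that $G(v)$ is the value of $I_\psi$ for classes with probabilities $\hat p_l$ and values $s_{i_l}$. Also $\Psi(e^p)=0$, because $\psi$ has zero symmetrization.

Let the $v_l$ be nonnegative vectors with sum $p$. For a stochastically monotone matrix $R$, put $(Rv)_{l'}=\sum_lR(l,l')v_l$. We claim that

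$$0\le G(Rv)\le G(v).\tag{5.2}$$

Consider classes $(l,c,i)$, with $1\le c\le N$, in lexicographic order. Give them probabilities $v_{l,i}/N$ and values $s_i$. Represent $R$ by a random nondecreasing map $f$, and let $c'$ be independent of $f$ and uniform on $\{1,\dots,N\}$. The random map

$$(l,c,i)\longmapsto(f(l),c',l,c,i)$$

is increasing for the lexicographic orders, and its output determines its input. After classes of probability zero are deleted, (5.1) applies.

A product of exponentials of nonnegative vectors with sum $u/N$ equals $1+u/N+O(N^{-2})$, uniformly in the number of factors. Its $N$th power therefore tends to $e^u$. As $N\to\infty$, the two sides of (5.1) thus tend to $G(Rv)$ and $G(v)$. This proves the second inequality in (5.2). Applying it to $Rv$ and the matrix with one column proves the first, since $\Psi(e^p)=0$.

Next let $a$ be a probability vector of length $L$, with zeros allowed, and let $w_1,\dots,w_L\in\mathbb R^k$ have sum zero. Write

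$$G(a_1p+tw_1,\dots,a_Lp+tw_L)=\sum_jg_j(a,w)\,t^j .$$

Each $g_j$ is a polynomial, homogeneous of degree $j$ in $w$, and $g_0=0$. They do not all vanish, because $a=p$, $w_l=p_l(b_l-p)$ and $t=1$ give $I_\psi(p,s)$. Let $j$ be the least index for which $g_j$ is nonzero for some $L$, $a$ and $w$.

For strictly positive $a$, apply (5.2) with small $t>0$, divide by $t^j$ and let $t\downarrow0$. We obtain

$$0\le g_j(Ra,Rw)\le g_j(a,w).\tag{5.3}$$

By continuity, (5.3) also holds when $a$ has zero entries.

Choose $(a^*,w^*)$, of length $L$, with $g_j(a^*,w^*)\ne0$. By continuity we may take $a^*$ strictly positive. Put $u_l=w_1^*+\dots+w_l^*$, and consider the lists of length $2L-1$

$$a=(0,\dots,0,1),\qquad w=(u_1,-u_1,\dots,u_{L-1},-u_{L-1},0).$$

The exponentials cancel in pairs and leave $e^p$. Hence $g_j(a,w)=0$.

Define a nondecreasing map by $f(2l-1)=l$ and $f(2l)=l+1$. For $0<\varepsilon<a_L^*$, let $R$ have rows

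$$R(i,\cdot)=a^*+\varepsilon(\delta_{f(i)}-\delta_L),\qquad 1\le i\le 2L-1,$$

where $\delta_l$ is the unit mass at $l$. This matrix is stochastic and stochastically monotone. It satisfies $Ra=a^*$ and $Rw=\varepsilon w^*$. Then (5.3) gives $\varepsilon^jg_j(a^*,w^*)=0$, a contradiction. □

It remains to prove the algebraic statement used for the circle.

PROPOSITION 5.1. *Let $\phi\in\mathcal N_k$ be cyclically invariant. If $k\le7$, then $\phi$ is symmetric. If $k=8$, it is symmetric provided that $z_1^3z_2z_3^2z_4^2$ and $z_1^3z_2^2z_3z_4^2$ have the same coefficient.*

PROOF. Write exponent vectors as words of length $k$, whose letters are nonnegative integers with sum $k$. Powers denote repeated letters. Let $c$ assign to a word its coefficient in $\phi$. It is unchanged by rotation of the word. For a word $w$ of length $k-2$, put

$$[a,b]_w=c(abw)-c(baw).$$

Condition (2.2) says that $\sum_{a<b,\ a+b=n}(b-a)[a,b]_w=0$ for all $n$ and $w$. For $n\le6$, omitting $w$,

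$$\begin{gathered}{}[0,1]=[0,2]=0,\qquad 3[0,3]+[1,2]=0,\qquad 2[0,4]+[1,3]=0,\\ 5[0,5]+3[1,4]+[2,3]=0,\qquad 3[0,6]+2[1,5]+[2,4]=0.\end{gathered}\tag{5.4}$$

The *content* of a word is the multiset of its nonzero letters. Call a content *good* if $c$ is constant on the words with that content. We must show that every content is good. Call a letter *large* if it is at least 3. Since $k\le8$, a word has at most two large letters.

By (5.4), a zero can pass a 1 or a 2 without changing $c$. If a word has at most one large letter, its coefficient therefore depends only on the cyclic order of its nonzero letters. Indeed, we can rotate the large letter, if any, to the front and then push all zeros to the end. In particular, $[0,n]_w=0$ when $w$ has no large letter. For such $w$,

$$[1,2]_w=[1,3]_w=0,\qquad 3[1,4]_w=-[2,3]_w,\qquad 2[1,5]_w=-[2,4]_w.\tag{5.5}$$

*No large letter.* Any two neighbouring letters can be exchanged, so the content is good.

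*One large letter.* If the other nonzero letters are all equal, there is only one cyclic order. The remaining contents are

$$123,\quad1123,\quad11123,\quad124,\quad125,\quad1223,\quad1124 .$$

When there is a single 2, all cyclic orders are connected by moving 1's past the large letter. Thus $123$, $1123$ and $11123$ are good by (5.5). So are $124$ and $125$, because the corresponding right sides in (5.5) involve the good contents $223$ and $224$.

The content $1223$ occurs only for $k=8$, and has the cyclic orders $3122$, $3221$ and $3212$. The first two have equal coefficients because $[1,3]_w=0$. The first and third have equal coefficients by hypothesis. So $1223$ is good, and $1124$ is then good by (5.5).

*Two large letters.* The contents are

$$33,\quad133,\quad34,\quad233,\quad35,\quad1133,\quad134,\quad44 .$$

If $w$ has one large letter, the preceding case gives $3[0,3]_w=-[1,2]_w=0$. Zeros can therefore pass a 3 as well. For every content in the list except $44$, the coefficient again depends only on the cyclic order of the nonzero letters. This settles the first five, each of which has one cyclic order.

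For $w$ of content $13$, we have $[1,3]_w=-2[0,4]_w=0$, because the positions of zeros do not matter in the content $134$. This settles $1133$.

For $134$ and $44$ we have $k=8$. Put

$$d=c(1\,3\,4\,0^5)-c(3\,1\,4\,0^5),\qquad f(j)=c(4\,0^j\,4\,0^{6-j}).$$

The relation $2[0,4]_w+[1,3]_w=0$ with $w=0^j\,4\,0^{5-j}$ gives

$$2\big(f(j+1)-f(j)\big)=d,\qquad 0\le j\le5 .$$

Since $f(0)=f(6)$ by rotation, $d=0$ and $f$ is constant. Both contents are good. □
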